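# Sharp Limits on the Bias of Delay and Extrapolate under Colored Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The delay and extrapolate method estimates the misalignment of an adaptive filter from $k$ extra taps whose true values are zero. For the least mean squares (LMS) algorithm with a small learning rate, it is known to be nearly unbiased when the noise is white. The extra taps, however, sit at the edge of the filter, and when both input and noise are colored the edge is not representative. We compute the resulting bias factor exactly for long filters and small learning rates, and we determine its extremes. If the input spectrum has dynamic range at most $\kappa$, the infimum of the bias factor is $1/\mathrm{AGM}(1,\kappa)$, where AGM is the arithmetic–geometric mean. If the noise spectrum also has peak-to-average ratio at most $\Gamma$, the supremum has order $\Gamma^{\beta}/\sqrt{\log\Gamma}$, where $\sin\pi\beta=(\kappa-1)/(\kappa+1)$ and $\beta<1/2$. Neither limit improves with $k$. For fixed spectra and short-memory noise, the bias is $O(1/k)$, with a leading coefficient given by the cepstrum of the input.**

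## I. Introduction

An echo canceller must adapt quickly while its filter is poor and slowly once it is good. Variable step size rules therefore need an estimate of the misalignment, the squared distance between the current filter and the unknown echo path. The delay and extrapolate method [1] obtains one by delaying the microphone signal. The first few taps then have true value zero, so their errors can be observed and scaled up to the length of the filter. See [2] for a survey.

Wu, Jalali and Nuzman [3] put this method on a rigorous footing for the LMS algorithm. With independent input vectors and white noise, they showed that all taps have the same steady-state error variance for memoryless inputs. They also showed that this is nearly so for correlated Gaussian inputs when the learning rate is small.

In echo cancellation the noise includes hum, fans and near-end speech, none of which is white. Moreover, the observed taps are always the outermost ones. This suggests a question: *how far can the error at the edge of an LMS filter be from the error in its interior?*

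The closest earlier work is Butterweck's. He developed small-step expansions of the error covariance without the independence assumption [4]. He also found that on an infinitely long delay line the covariance is determined by the noise alone [5], [6]. The chapter [6] includes a section on finite-length corrections, whose text we were unable to consult. In numerical analysis, Robol [7] showed that Lyapunov equations with semi-infinite Toeplitz data have Toeplitz-plus-compact solutions, and gave algorithms for the compact part. The existence of an edge correction is thus known. Our contribution is an explicit formula for its effect on the estimator, together with sharp bounds over all spectra. To our knowledge these are new.

Section II sets up the model. Section III computes the error of the edge taps, and Section IV derives the limits on the accuracy of the estimator. Section V gives examples and Section VI concludes. All proofs are in the appendices.

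## II. Background

### A. System model and the LMS algorithm

Write $dm=d\theta/2\pi$ on $[-\pi,\pi]$ and $\hat\varphi(n)=\int\varphi e^{-in\theta}dm$. Let $T_L(\varphi)=(\hat\varphi(j-l))_{0\le j,l<L}$, and let $T(\varphi)$ be the corresponding semi-infinite matrix.

The filter has $L$ taps, numbered from $0$, of which the first $k$ are delay taps. Its input is the sliding window $\mathbf x_t=[x_{t+k},\dots,x_{t+k-L+1}]^T$. We observe $y_t=\mathbf x_t^T\mathbf w^*+z_t$, where the first $k$ entries of $\mathbf w^*$ are zero. Under LMS with learning rate $\mu$ and a deterministic starting point, the error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ obeys

$$\mathbf e_{t+1}=(I-\mu\mathbf x_t\mathbf x_t^T)\mathbf e_t+\mu\mathbf x_tz_t. \tag{1}$$

The processes $x$ and $z$ are real, stationary, zero-mean and independent of each other. Their spectral densities are $f$ and $\sigma_z^2g$, with $\sigma_z>0$, where $f$ and $g$ belong to

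$$\mathcal F_\kappa=\{f\text{ even}:1\le f\le\kappa\},\qquad \mathcal G_\Gamma=\Big\{g\text{ even}:0\le g\le\Gamma,\ \int g\,dm=1\Big\}.$$

The lower bound $1$ is a normalization, since the scale of $f$ will not affect the bias. Put $\mathcal G=\bigcup_\Gamma\mathcal G_\Gamma$ and $\mathbf R=\mathrm E[\mathbf x_t\mathbf x_t^T]=T_L(f)$.

We do not assume independence of successive windows. We use the following condition instead.

**Assumption A.** The process $x$ is bounded, and for each $L$ there are numbers $\epsilon_N\to0$ such that, almost surely,

$$\mathrm E\Big[\Big\|\frac1N\sum_{s=t}^{t+N-1}\mathbf x_s\mathbf x_s^T-\mathbf R\Big\|^2\ \Big|\ \mathbf x_s,\ s<t\Big]\le\epsilon_N^2 .$$

Finite moving averages of bounded i.i.d. variables satisfy this condition, because their dependence has finite range. By uniform approximation, so do causal moving averages with summable coefficients. These include stable autoregressions with bounded innovations.

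### B. Delay-and-extrapolate estimator

Split $\mathbf e_t$ into its first $k$ entries $\mathbf e_{t,1}$, which are observed, and the remainder $\mathbf e_{t,2}$. The misalignment and its estimate are

$$\Delta_t=\|\mathbf e_{t,2}\|^2,\qquad \hat\Delta_t=\frac{L-k}{k}\|\mathbf e_{t,1}\|^2 .$$

We study the *bias factor* $\mathrm E\hat\Delta_t/\mathrm E\Delta_t$, whose ideal value is $1$. With the spectra and $k$ fixed, we let $t\to\infty$, then $\mu\to0$, and then $L\to\infty$.

## III. Mean squared error analysis of the edge coefficients

For small learning rates, $\mathbf U_t=\mathrm E[\mathbf e_t\mathbf e_t^T]$ is governed by a Lyapunov equation. This is classical [4], [8]. Appendix A proves the version that we need.

**Lemma 1.** *Let $X_L$ solve*

$$T_L(f)X_L+X_LT_L(f)=2T_L(fg). \tag{2}$$

*Under Assumption A, $\ \limsup_{t\to\infty}\|\mathbf U_t-\tfrac12\mu\sigma_z^2X_L\|=o(\mu)$ as $\mu\to0$.*

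Hence the upper and lower limits in $t$ of the bias factor both tend, as $\mu\to0$, to

$$B_{k,L}(f,g)=\frac{k^{-1}\sum_{j<k}(X_L)_{jj}}{(L-k)^{-1}\sum_{j\ge k}(X_L)_{jj}}.$$

White noise gives $X_L=I$, in agreement with [3]. White input gives $X_L=T_L(g)$. In both cases $B_{k,L}=1$, so a bias can arise only when both signals are colored.

To describe that case, define for $|\zeta|<1$

$$\mathcal S\varphi(\zeta)=\hat\varphi(0)+2\sum_{n\ge1}\hat\varphi(n)\zeta^n .$$

For real $\varphi$, the real part of $\mathcal S\varphi$ is the Poisson integral $P[\varphi]$ and the imaginary part is the conjugate function $\tilde\varphi$. For $\omega\in\mathbb R$, using the principal logarithm, set

$$b_\omega=\exp\big(-\tfrac12\mathcal S\log(f+i\omega)\big)=\sum_{n\ge0}b_{\omega,n}\zeta^n,\qquad A_\omega(\theta)=\frac1k\sum_{j<k}\Big|\sum_{n=0}^jb_{\omega,n}e^{-in\theta}\Big|^2 .$$

**Theorem 1.** *Let $f\in\mathcal F_\kappa$, $g\in\mathcal G$ and $k\ge1$. Then $L^{-1}\operatorname{Tr}X_L\to1$, and*

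$$B_k(f,g):=\lim_{L\to\infty}B_{k,L}(f,g)=\int K_k\,g\,dm, \tag{3}$$

*where*

$$K_k(\theta)=\frac{f(\theta)}{\pi}\int_{\mathbb R}|b_\omega(e^{i\theta})|^2A_\omega(\theta)\,d\omega . \tag{4}$$

*The kernel $K_k$ is even and $\int K_k\,dm=1$. With $u_\omega=\arctan(\omega/f)$, the kernel of the first tap is*

$$K_1(\theta)=\frac{2f(\theta)}{\pi}\int_0^\infty\frac{\cosh\tilde u_\omega(\theta)}{|f(\theta)+i\omega|\,\exp\int\log|f+i\omega|\,dm}\,d\omega . \tag{5}$$

The proof is in Appendix B. To leading order, the true misalignment per tap is $\mu\sigma_z^2/2$ whatever the two spectra are. The delay taps instead weight the noise at frequency $\theta$ by $K_k(\theta)$.

There is a simple intuition for this. In the interior, an error pattern of frequency $\theta$ is driven with power proportional to $f(\theta)g(\theta)$ and damped at rate $f(\theta)$, so $f$ cancels. At the edge the pattern is cut off. It then relaxes at a mixture of rates, and the cancellation fails.

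## IV. Accuracy of delay and extrapolate

We begin with underestimation, which leads a step size controller to slow down too early. Let $f_{\max}$ be the essential supremum of $f$.

**Theorem 2.** *For every $k\ge1$ and $f\in\mathcal F_\kappa$,*

$$K_k(\theta)\ge\frac1{\mathrm{AGM}(1,f_{\max}/f(\theta))}\quad\text{a.e.} \tag{6}$$

*Moreover, for every $k\ge1$,*

$$\inf_{f\in\mathcal F_\kappa,\ g\in\mathcal G}B_k(f,g)=\frac1{\mathrm{AGM}(1,\kappa)} . \tag{7}$$

The infimum is approached when the noise occupies narrow notches of the input spectrum. The same argument identifies the inputs that are immune to noise color.

**Corollary 1.** *Fix $k$. If $f\in\mathcal F_\kappa$ is not a.e. constant, there are $g_-,g_+\in\mathcal G$ with $B_k(f,g_-)<1<B_k(f,g_+)$. Thus only white inputs give an unbiased estimate for all noise spectra.*

Both statements are proved in Appendix C. Overestimation behaves differently, because it has no bound in terms of $\kappa$ alone.

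**Theorem 3.** *Let $\kappa>1$ and*

$$\beta=\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$

*There are constants $0<c_\kappa\le C_\kappa<\infty$, depending only on $\kappa$, such that for all $k\ge1$ and $\Gamma\ge2$,*

$$c_\kappa\frac{\Gamma^\beta}{\sqrt{\log\Gamma}}\le\sup_{f\in\mathcal F_\kappa,\ g\in\mathcal G_\Gamma}B_k(f,g)\le C_\kappa\frac{\Gamma^\beta}{\sqrt{\log\Gamma}} . \tag{8}$$

The proof is in Appendix D. The order in (8) is attained when the noise is concentrated near steps of the input spectrum. In particular, inputs arbitrarily close to white can produce arbitrarily large overestimates.

Two further facts, proved at the end of Appendix B, explain the scope of these limits.

* The infimum in (7) and the supremum in (8) are unchanged if the input must be a finite moving average of random signs. They are therefore approached by finite LMS filters with positive learning rates.
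* For the comb spectra $f(k\theta)$ and $g(k\theta)$, the leading $k\times k$ block of $X_L$ tends to $B_1(f,g)I$. Every estimator $(L-k)\mathbf e_{t,1}^TW\mathbf e_{t,1}$ with a fixed matrix $W$ of trace $1$ then has bias factor $B_1(f,g)$. Reweighting or discarding delay taps cannot remove these bad cases.

The bad spectra depend on $k$. When the spectra are fixed and the noise has short memory, a longer delay does help.

**Theorem 4.** *Let $f\in\mathcal F_\kappa$ and $g\in\mathcal G$, with $\sum_{n\ge1}n|\hat g(n)|<\infty$. Let $c_n=\widehat{\log f}(n)$ be the cepstrum of the input. Then, as $k\to\infty$,*

$$B_k(f,g)=1+\frac1k\sum_{n\ge1}n\,c_n\,\hat g(n)+o(1/k). \tag{9}$$

*If only the taps $\lfloor k/2\rfloor\le j<k$ are averaged, the bias factor is $1+o(1/k)$.*

The sum in (9) is half the derivative of the exponent $\sum_{n\ge1}nc_n^2$ in the strong Szegő theorem [9], under the perturbation $f\mapsto f(1+\varepsilon g)$. Its form is therefore expected from that theory. Appendix E gives a direct proof that needs no smoothness of $f$.

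## V. Examples

The numbers below are evaluations of the formulas above. No simulations are used.

### A. Worst-case factors

| Dynamic range $\kappa$ | Infimum of the bias factor | Exponent $\beta$ |
|---|---|---|
| 3 | 0.537 | 1/6 |
| 10 | 0.235 | 0.305 |
| 100 | 0.0381 | 0.437 |
| 1000 | 0.00528 | 0.480 |

For input spectra spanning 20 dB, the estimate can be too small by a factor of about 26, however many delay taps are used.

### B. Autoregressive signals

Suppose the input and noise have autocorrelations proportional to $\rho_x^{|n|}$ and $\rho_z^{|n|}$. Then $c_n=\rho_x^n/n$ for $n\ge1$, and (9) becomes

$$B_k=1+\frac1k\cdot\frac{\rho_x\rho_z}{1-\rho_x\rho_z}+o(1/k).$$

For $\rho_x=\rho_z=0.95$ the coefficient is $9.26$. To leading order, about 93 delay taps are then needed to bring the bias down to 10%. If $\rho_x$ and $\rho_z$ have opposite signs, the estimate is too small for large $k$.

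## VI. Conclusion

When input and noise are both colored, delay and extrapolate has a bias that persists as the learning rate tends to zero. For long filters we have computed this bias, found its exact lower limit, and found the order of its upper limit. Both limits are independent of the delay. The analysis does not cover the transient, or the regime in which $\mu L$ stays bounded away from zero.

## Appendix A: Proof of Lemma 1

Here $L$ is fixed, and constants do not depend on $t$ or $\mu$. Let $\boldsymbol\xi_t=\mathbf x_tz_t$ and $Q=I-\mu\mathbf R$, with $\mu<1/\kappa$. Define the stationary process

$$\mathbf v_t=\mu\sum_{p\ge0}Q^p\boldsymbol\xi_{t-1-p},$$

which satisfies $\mathbf v_{t+1}=Q\mathbf v_t+\mu\boldsymbol\xi_t$.

The matrix $C(n)=\mathrm E[\boldsymbol\xi_{t+n}\boldsymbol\xi_t^T]$ has entries $\sigma_z^2\hat g(n)\hat f(j-l-n)$. These are summable in $n$ by Cauchy–Schwarz, and $\sum_nC(n)=\sigma_z^2T_L(fg)$. We have

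$$\mu^{-1}\mathrm E[\mathbf v_t\mathbf v_t^T]=\mu\sum_{p,q\ge0}Q^pC(q-p)Q^q .$$

The terms with $q-p=n$ contribute a matrix of norm at most $\|C(n)\|$. As $\mu\to0$, this matrix tends to $\int_0^\infty e^{-s\mathbf R}C(n)e^{-s\mathbf R}ds$. Dominated convergence gives

$$\mathrm E[\mathbf v_t\mathbf v_t^T]=\tfrac12\mu\sigma_z^2X_L+o(\mu). \tag{A.1}$$

By (1), the difference $\mathbf d_t=\mathbf e_t-\mathbf v_t$ satisfies

$$\mathbf d_{t+1}=(I-\mu\mathbf x_t\mathbf x_t^T)\mathbf d_t-\mu(\mathbf x_t\mathbf x_t^T-\mathbf R)\mathbf v_t .$$

Let $\|\cdot\|_{L^2}$ denote the root mean square norm, and fix $N$. We have $\|\mathbf v_t\|_{L^2}\le C\sqrt\mu$, and $\|\mathbf v_s-\mathbf v_t\|_{L^2}\le C_N\mu$ for $t\le s\le t+N$. Since $x$ is bounded, iterating $N$ times gives

$$\mathbf d_{t+N}=(I-\mu N\mathbf R)\mathbf d_t-\mu NJ_t(\mathbf d_t+\mathbf v_t)+\mathbf r_t,$$

where $J_t=N^{-1}\sum_{s=t}^{t+N-1}\mathbf x_s\mathbf x_s^T-\mathbf R$ and $\|\mathbf r_t\|_{L^2}\le C_N\mu^2(1+\|\mathbf d_t\|_{L^2})$.

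The vectors $\mathbf d_t$ and $\mathbf v_t$ depend only on $z$ and on $\mathbf x_s$ for $s<t$. Since $z$ is independent of $x$, Assumption A gives

$$\|J_t(\mathbf d_t+\mathbf v_t)\|_{L^2}\le\epsilon_N\|\mathbf d_t+\mathbf v_t\|_{L^2}.$$

If $\epsilon_N\le1/4$ and $\mu$ is small enough, it follows that

$$\|\mathbf d_{t+N}\|_{L^2}\le(1-\mu N/2)\|\mathbf d_t\|_{L^2}+CN\epsilon_N\mu^{3/2}+C_N\mu^2 .$$

Hence $\limsup_t\|\mathbf d_t\|_{L^2}\le2C\epsilon_N\sqrt\mu+2C_N\mu$. As $N$ can be arbitrarily large, this upper limit is $o(\sqrt\mu)$. Together with (A.1), this proves the lemma. □

## Appendix B: Proof of Theorem 1

*The long-filter limit.* Let $\Pi_L$ project $L^2(m)$ onto the span of $1,\dots,e^{i(L-1)\theta}$, and let $M_\varphi$ be multiplication by $\varphi$. Then

$$T_L(fg)-T_L(f)T_L(g)=\Pi_LM_f(I-\Pi_L)M_g\Pi_L .$$

For bounded $\varphi$, the squared Hilbert–Schmidt norm of $(I-\Pi_L)M_\varphi\Pi_L$ is $\sum_n\min(|n|,L)|\hat\varphi(n)|^2=o(L)$. The displayed matrix thus has trace norm $o(L)$. By (2),

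$$\operatorname{Tr}X_L=\operatorname{Tr}\big(T_L(f)^{-1}T_L(fg)\big)=L+o(L).$$

Extend $T_L(f)$ by the identity and $T_L(fg)$ by zero. These operators converge strongly to $T(f)$ and $T(fg)$, and $\|e^{-sT_L(f)}\|\le e^{-s}$. By dominated convergence in the integral solution of (2), the entries of $X_L$ converge to those of

$$X=2\int_0^\infty e^{-sT(f)}T(fg)e^{-sT(f)}ds . \tag{B.1}$$

Consequently

$$B_k=\frac1k\sum_{j<k}X_{jj}. \tag{B.2}$$

*Factorization.* We use the Wiener–Hopf method [9], identifying $\ell^2$ with the Hardy space $H^2$. The function $u_\omega=\arg(f+i\omega)$ takes values in an interval of length $\pi\alpha(\omega)$, where

$$\alpha(\omega)=\frac1\pi\big|\arctan\omega-\arctan(\omega/\kappa)\big|<\frac12 .$$

Let $u_*$ be the midpoint of this interval, and put $\Psi_\omega=\exp(-i(\mathcal Su_\omega-u_*))$. Throughout the disc,

$$|\Psi_\omega|=e^{\tilde u_\omega},\qquad|\arg\Psi_\omega|\le\pi\alpha(\omega)/2<\pi/4 .$$

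Thus $|\Psi_\omega^{\pm1}|\le\sqrt2\operatorname{Re}\Psi_\omega^{\pm1}$. It follows that $\Psi_\omega^{\pm1}\in H^1$ and

$$P\big[|\Psi_\omega|^{-1}\big](\zeta)\le\sqrt2\,|\Psi_\omega(\zeta)|^{-1}. \tag{B.3}$$

Since $|b_\omega|^2=|\Psi_\omega|\exp(-P[\log|f+i\omega|])$, both $b_\omega$ and $1/b_\omega$ lie in $H^2$. On the circle,

$$|b_\omega(e^{i\theta})|^2=\frac{e^{\tilde u_\omega(\theta)}}{|f(\theta)+i\omega|},\qquad(f(\theta)+i\omega)\,b_\omega(e^{i\theta})b_\omega(e^{-i\theta})=1 . \tag{B.4}$$

The second identity uses that $f$ is even. We claim that

$$(T(f)+i\omega)^{-1}\zeta^j=b_\omega(\zeta)\sum_{n=0}^jb_{\omega,n}\zeta^{j-n}. \tag{B.5}$$

By (B.4), the product of the right side with $f+i\omega$ equals $\zeta^jh(\bar\zeta)$ on the circle, where $h=b_\omega^{-1}\sum_{n\le j}b_{\omega,n}\zeta^n$. Now $h\in H^2$ and $h=1+O(\zeta^{j+1})$. The projection of the product onto $H^2$ is therefore $\zeta^j$, which proves the claim.

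*The kernel.* For $p\in H^2$ we have $\langle T(fg)p,p\rangle=\int fg|p|^2dm$. Plancherel's theorem in the variable $s$ turns (B.1) into

$$X_{jj}=\frac1\pi\int_{\mathbb R}\int fg\,\big|(T(f)+i\omega)^{-1}\zeta^j\big|^2dm\,d\omega .$$

Inserting (B.5) and using (B.2) gives (3) and (4). Formula (5) follows from (B.4) and $u_{-\omega}=-u_\omega$. The kernel is even because $b_{-\omega}(\bar\zeta)=\overline{b_\omega(\zeta)}$. Its integral is $1$ because $g=1$ gives $X=I$. □

*Approximation.* The Fejér means of $f\in\mathcal F_\kappa$ lie in $\mathcal F_\kappa$ and converge to $f$ a.e. The operators in (B.1) then converge strongly, so the values of $B_k$ converge. By the Fejér–Riesz theorem, each Fejér mean is the spectrum of a finite moving average of random signs. Such an input satisfies Assumption A, and any $g\in\mathcal G$ is realized by Gaussian noise.

*Dilation.* Let $f_k(\theta)=f(k\theta)$ and $g_k(\theta)=g(k\theta)$. This operation preserves $\mathcal F_\kappa$ and $\mathcal G_\Gamma$. When indices are grouped by residue modulo $k$, the operators $T(f_k)$ and $T(f_kg_k)$ split into $k$ copies of $T(f)$ and $T(fg)$. Each of the taps $0,\dots,k-1$ is the first coordinate of one copy. The leading $k\times k$ block of (B.1) is therefore $B_1(f,g)I$, and

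$$B_k(f_k,g_k)=B_1(f,g). \tag{B.6}$$

## Appendix C: Proof of Theorem 2 and Corollary 1

*The inequality.* Fix $\theta$ and let $q(\zeta)=\sum_{n\ge0}e^{in\theta}\zeta^n$. Let $\Pi_k$ truncate a power series to degrees below $k$. By the definition of $A_\omega$,

$$kA_\omega(\theta)=\|\Pi_k(b_\omega q)\|^2 . \tag{C.1}$$

The function $O_\omega=(b_\omega b_{-\omega})^{-1}=\exp\mathcal S\log|f+i\omega|$ is bounded and analytic, with boundary modulus $|f+i\omega|$. Let $N_\omega$ be the norm of the map $p\mapsto\Pi_k(O_\omega p)$ on polynomials of degree below $k$. Then

$$|1+i\omega|\le|O_\omega(0)|\le N_\omega\le|f_{\max}+i\omega| . \tag{C.2}$$

The coefficient of $\zeta^{k-1}$ in $q^2=(O_\omega b_\omega q)(b_{-\omega}q)$ has modulus $k$. By Cauchy–Schwarz and (C.1),

$$k\le\|\Pi_k(O_\omega b_\omega q)\|\,\|\Pi_k(b_{-\omega}q)\|\le N_\omega\,k\sqrt{A_\omega A_{-\omega}} .$$

Pair $\omega$ with $-\omega$ in (4), and bound the sum of the two terms below by twice their geometric mean. Since $|b_\omega b_{-\omega}|=|f+i\omega|^{-1}$ on the circle, we obtain

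$$K_k(\theta)\ge\Phi(f(\theta)),\qquad\Phi(y):=\frac{2y}\pi\int_0^\infty\frac{d\omega}{|y+i\omega|\,N_\omega}. \tag{C.3}$$

Gauss's formula [10] states that, for $a,b>0$,

$$\frac2\pi\int_0^\infty\frac{d\omega}{\sqrt{(a^2+\omega^2)(b^2+\omega^2)}}=\frac1{\mathrm{AGM}(a,b)}.$$

Combining it with (C.2) and (C.3) proves (6). By (3), it follows that $B_k\ge1/\mathrm{AGM}(1,\kappa)$.

*Sharpness.* By (B.6) it suffices to take $k=1$. The indicator of $(-\varepsilon,\varepsilon)$ has conjugate function

$$\frac1\pi\log\left|\frac{\sin((\theta+\varepsilon)/2)}{\sin((\theta-\varepsilon)/2)}\right| . \tag{C.4}$$

Let $f=1$ on this interval and $f=\kappa$ elsewhere. Then $\tilde u_\omega$ is $\pm\pi\alpha(\omega)$ times (C.4), so it tends to zero as $\theta\to0$, uniformly in $\omega$. By (5), $K_1$ is continuous at $0$, with

$$K_1(0)=\frac2\pi\int_0^\infty\frac{d\omega}{|1+i\omega|^{1+\varepsilon/\pi}\,|\kappa+i\omega|^{1-\varepsilon/\pi}} .$$

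Normalized indicators $g$ of shrinking intervals about $0$ give $B_1\to K_1(0)$. As $\varepsilon\to0$, dominated convergence gives $K_1(0)\to1/\mathrm{AGM}(1,\kappa)$. This proves (7).

*The corollary.* If $f$ is not constant, then $f<f_{\max}$ on a set of positive measure. Hence $\|O_\omega p\|<|f_{\max}+i\omega|\,\|p\|$ for every nonzero polynomial $p$. By compactness of the unit sphere in dimension $k$, the last inequality in (C.2) is strict. So $\Phi(f_{\max})>1$.

The function $\Phi$ is continuous by (C.2). Thus (C.3) gives $K_k>1$ on a set of positive measure. Since $\int K_k\,dm=1$, we also have $K_k<1$ on a set of positive measure. Take $g_+$ and $g_-$ to be the normalized indicators of the even sets $\{K_k>1\}$ and $\{K_k<1\}$. □

## Appendix D: Proof of Theorem 3

*The exponent.* For $\omega>0$,

$$\pi\alpha'(\omega)=\frac{(\kappa-1)(\kappa-\omega^2)}{(1+\omega^2)(\kappa^2+\omega^2)} .$$

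So $\alpha$ increases up to $\sqrt\kappa$ and decreases afterwards, and its maximum is nondegenerate. There $\tan\pi\alpha=(\kappa-1)/(2\sqrt\kappa)$, so the maximum equals $\beta$. By Laplace's method,

$$\Lambda(\Gamma):=\int_0^\infty\frac{\Gamma^{\alpha(\omega)}}{1+\omega^2}\,d\omega$$

lies between two positive multiples of $\Gamma^\beta/\sqrt{\log\Gamma}$ for $\Gamma\ge2$, with constants depending only on $\kappa$. It remains to compare the supremum in (8) with $\Lambda(\Gamma)$.

*Lower bound.* By (B.6), take $k=1$. Let $f=\kappa$ for $|\theta|<\pi/2$ and $f=1$ elsewhere. Let $g=\Gamma$ within distance $\pi/(2\Gamma)$ of $\pm\pi/2$, and $g=0$ elsewhere. Then $g\in\mathcal G_\Gamma$. On the support of $g$, (C.4) with $\varepsilon=\pi/2$ gives

$$|\tilde u_\omega|\ge\alpha(\omega)\log\cot\frac{\pi}{4\Gamma}\ge\alpha(\omega)\log\Gamma .$$

Hence, by (5),

$$B_1(f,g)\ge\frac1\pi\int_0^\infty\frac{\Gamma^{\alpha(\omega)}}{\kappa^2+\omega^2}\,d\omega\ge\frac{\Lambda(\Gamma)}{\pi\kappa^2}.$$

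*Upper bound.* Fix $k$, $f\in\mathcal F_\kappa$, $g\in\mathcal G_\Gamma$ and $\omega\ne0$. Write $\alpha=\alpha(\omega)$ and $r=1-1/(2k)$. For $|\phi|\le\pi$, the Fejér and Poisson kernels satisfy

$$\frac1k\Big|\sum_{n<k}e^{in\phi}\Big|^2\le\min\Big(k,\frac{\pi^2}{k\phi^2}\Big)\le\frac{42k}{1+4k^2\phi^2}\le21P_r(\phi). \tag{D.1}$$

By (C.1), $kA_\omega(\theta)\le\|b_\omega\Pi_kq\|^2$. Use (D.1), then (B.4) and the fact that $\tilde u_\omega$ is odd, and finally (B.3). This gives

$$A_\omega(\theta)\le21\int P_r(\theta-\phi)\,|b_\omega(e^{-i\phi})|^2dm(\phi)\le\frac{21\sqrt2}{\sqrt{1+\omega^2}\,|\Psi_\omega(re^{i\theta})|}.$$

The analytic function $F=\Psi_\omega^{1/\alpha}$ has no zeros and has nonnegative real part. Put $Z(\theta)=|F(e^{i\theta})|/|F(re^{i\theta})|$. Another use of (B.4) yields

$$|b_\omega(e^{i\theta})|^2A_\omega(\theta)\le\frac{30\,Z(\theta)^\alpha}{1+\omega^2}. \tag{D.2}$$

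We next show that, for all $y>0$,

$$m\{Z>y\}\le C_0/y,\qquad C_0=42e^{4\pi}. \tag{D.3}$$

The argument is a local form of the standard proof of Kolmogorov's weak-type inequality [11, Ch. III]. For $s>0$, the harmonic function

$$h=\operatorname{Re}\frac{2F}{F+s}=1+\frac{|F|^2-s^2}{|F+s|^2}$$

takes values in $[0,2]$, so it is the Poisson integral of its boundary values. It is at least $1$ where $|F|\ge s$, and it is everywhere at most $2|F|/s$.

Divide the circle into $k$ equal arcs. For an arc $I$ with center $\theta_I$, put $\zeta_I=re^{i\theta_I}$. By (D.1), $P_r(\theta-\theta_I)\ge k/21$ on $I$. Therefore

$$m\{\theta\in I:|F(e^{i\theta})|\ge s\}\le\frac{21}k\,h(\zeta_I)\le\frac{42\,|F(\zeta_I)|}{ks}. \tag{D.4}$$

On $|\zeta|=r$, the Schwarz–Pick inequality gives $|F'|\le2\operatorname{Re}F/(1-r^2)\le4k|F|$. Hence $|F(re^{i\theta})|\ge e^{-4\pi}|F(\zeta_I)|$ for $\theta\in I$. Take $s=ye^{-4\pi}|F(\zeta_I)|$ in (D.4) and sum over the $k$ arcs. This proves (D.3).

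Since $g\le\Gamma$, $\int g\,dm=1$ and $\alpha<1/2$, it follows that

$$\int gZ^\alpha dm\le\int_0^\infty\alpha y^{\alpha-1}\min\Big(1,\frac{C_0\Gamma}{y}\Big)dy=\frac{(C_0\Gamma)^\alpha}{1-\alpha}\le2\sqrt{C_0}\,\Gamma^\alpha .$$

Combining this with (3), (4) and (D.2) gives

$$B_k(f,g)\le\frac{120\sqrt{C_0}}{\pi}\,\kappa\,\Lambda(\Gamma).$$

The right side does not depend on $k$, $f$ or $g$. □

## Appendix E: Proof of Theorem 4

Let $H(\varphi)=(\hat\varphi(j+l+1))_{j,l\ge0}$ be the Hankel operator, which is bounded when $\varphi$ is bounded. For even symbols, comparison of entries gives

$$T(fg)-T(f)T(g)=H(f)H(g).$$

Summing over antidiagonals shows that $H(g)$ has trace norm at most $\sum_{n\ge1}n|\hat g(n)|$. By (B.1), the operator

$$Y:=X-T(g)=\int_0^\infty e^{-sT(f)}\big(H(f)H(g)+H(g)H(f)\big)e^{-sT(f)}ds$$

is of trace class. In particular $\sum_j|X_{jj}-1|<\infty$, which proves the last assertion of the theorem. By (B.2),

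$$k(B_k-1)\to\operatorname{Tr}Y=\operatorname{Tr}\big(T(f)^{-1}H(f)H(g)\big).$$

Let $b=\sum_nb_n\zeta^n$ be the function $b_\omega$ at $\omega=0$, and put

$$D=1/b=\exp\Big(\frac{c_0}2+\sum_{n\ge1}c_n\zeta^n\Big)=\sum_nD_n\zeta^n .$$

By (B.5), $T(f)^{-1}=T(b)T(b)^T$. By (B.4), $f(\theta)b(e^{-i\theta})=D(e^{i\theta})$, so $T(b)^TH(f)=H(D)$. Hence

$$\operatorname{Tr}Y=\sum_{j,l\ge0}\ \sum_{p=0}^{j}b_{j-p}\,D_{p+l+1}\,\hat g(j+l+1).$$

By Cauchy–Schwarz in $p$, the sum of the absolute values is at most $\|b\|\,\|D\|\sum_{n\ge1}n|\hat g(n)|$. We may therefore regroup the terms.

Set $n=j+l+1$ and $\nu=p+l+1$. Each pair with $1\le\nu\le n$ arises from exactly $\nu$ values of $l$. Thus

$$\operatorname{Tr}Y=\sum_{n\ge1}\hat g(n)\sum_{\nu=1}^n\nu D_\nu b_{n-\nu}.$$

The inner sum is the coefficient of $\zeta^n$ in $\zeta D'/D$, which is $nc_n$. This proves (9). □
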